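# Minimax Personalized Collaborative Learning with Overlap-Based Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can agents gain from each other's data when each wants the solution of its own problem? For $n$ agents that solve distinct stochastic linear systems from $t$ samples each, Zhang and Azizan (2026) proved a mean squared error of $\widetilde O(t^{-1}\max\{n^{-1},\tilde\delta_{\rm env},\tilde\delta_{\rm obj}\})$, where the last two quantities measure environment and objective heterogeneity. We determine the minimax error in their model, up to universal constants and an exponentially small term. It does not depend on objective heterogeneity. For every configuration of environments it is given by an explicit *overlap risk*, whose worst case at total variation distance $\delta$ is $(nt)^{-1}+\min\{\delta^2,\delta/t\}$. Our method, OvPCL, attains this risk in one communication round, with no logarithmic or dimension-dependent factors. It can gain a factor of order $n$ where the earlier guarantee gives no gain. We also find the exact cost of inexact density ratios and misspecified objectives, and show how to learn the ratios from unnormalized densities.

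## 1 Introduction

When $n$ agents face the same problem, pooling their data makes learning $n$ times faster. The benefit is less clear when every agent has its own objective and environment, as in recommendation, clinical prediction, or policy evaluation across sites.

Zhang and Azizan (2026) formalized this setting as personalized collaborative learning (PCL). Given the density ratios of the environments, their method AffPCL achieves
$$
\mathbb E\|x^i_t-x^i_*\|^2=\widetilde O\big(\kappa^2t^{-1}\max\{n^{-1},\tilde\delta_{\rm env},\tilde\delta_{\rm obj}\}\big). \tag{1}
$$
Here $\kappa$ is a condition number, $\delta_{\rm env}$ is the largest total variation distance between two environments, and $\delta_{\rm obj}$ is the largest normalized distance between two objectives. A tilde denotes $\tilde\delta=\min\{1,\nu\delta\}$, where $\nu\ge1$ is a stochastic condition number. To our knowledge, (1) and its agent-specific version are the best guarantees for this model. They leave three questions open.

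1. **Objectives.** Must agents have similar objectives to help each other?
2. **Environments.** Which property of the environments determines the gain?
3. **Knowledge.** How accurately must the density ratios be known?

We show that the gain is determined by *overlap*, meaning how often the population visits the states that matter to an agent. In the same model, after a burn-in logarithmic in $n$, we obtain
$$
\mathbb E\|\hat x^i-x^i_*\|^2=O(\kappa^2R^i_t),\qquad R^i_t\le\frac1{nt}+\min\Big\{\delta_{\rm env}^2,\frac{\delta_{\rm env}}t\Big\}, \tag{2}
$$
where $R^i_t$ is the overlap risk of Definition 1. Our contributions are as follows.

1. We remove $\delta_{\rm obj}$, $\nu$ and the logarithm from (1), and replace total variation by the overlap risk (Theorem 1). Each agent automatically gains as much as its best coalition offers. On a fixed finite state space, the average error has linear speedup under arbitrary heterogeneity (Corollary 1).
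2. We prove a matching lower bound for every configuration of environments. It includes the costs of ratio error and misspecification (Theorem 2).
3. We obtain the rate $(n^{-1}+\delta_{\rm env})/t$ when the ratios are known only up to normalizing constants (Theorem 3).
4. We extend the upper bound to agent-specific features and nonlinear strongly monotone systems (Section 6.3).

### 1.1 Related work

**Existing speedups need related solutions.** Chayti et al. (2021) and Even et al. (2022) obtain gains from agents with similar objectives. Wang et al. (2026) use a shared low-dimensional representation. PF-LSA (Labbi et al., 2026) needs neither density ratios nor shared features, so its setting is broader than ours, but its linear speedup requires the agents' operators and solutions to be close. Our bounds assume no relation between the objectives or the solutions.

**Importance weights need a truncation level.** Weighting by the ratio to the mixture is the balance heuristic of Veach and Guibas (1995), which AffPCL also uses. Ramezani-Kebrya et al. (2023) use importance weights to train a single federated model. Large weights can be truncated at a fixed level (Ionides, 2008), at an order statistic (Koblents and Míguez, 2015), or by Lepski's method (Orenstein, 2018).

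The closest statistical result is by Ma et al. (2022). They characterize the minimax risk of bandit off-policy evaluation with known policies by a hard-threshold version of our overlap risk. Definition 1 and the first pair in our lower bound follow their trade-off between bias and variance. We treat systems of equations with heterogeneous samplers, and our method does not need the distribution of the weights.

**Shared states can be relabeled.** Reusing experience under another task's reward is an old idea in reinforcement learning (Kaelbling, 1993). Correcting a fitted model by its mean residual is the augmentation of Robins et al. (1994), also used in prediction-powered inference (Angelopoulos et al., 2023). We combine these ideas in place of the central objective and control variate of AffPCL.

### 1.2 Problem formulation

Agent $i\in[n]$ seeks the solution of
$$
\bar A^ix^i_*=\bar b^i,\qquad \bar A^i=\mathbb E_{\mu^i}A(s),\qquad \bar b^i=\mathbb E\,y^i .
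$$
It observes $t$ i.i.d. copies $(s^i_\tau,y^i_\tau)$ of a pair $(s^i,y^i)$, independently of the other agents. The state $s^i\in\mathcal S$ has unknown distribution $\mu^i$, and the label $y^i$ lies in $\mathbb R^d$. The feature maps $A,\Phi:\mathcal S\to\mathbb R^{d\times d}$ are shared and known. Our guarantee for agent $i$ places conditions on that agent only.

**Assumption 1.**

(a) We have $\|A(s)\|\le G_A$ and $\|\Phi(s)\|\le1$ for all $s$. Also $\|y^i\|\le G_b$, $\|x^i_*\|\le G_x$, and $\operatorname{sym}(\bar A^i)\succeq\lambda I$ with $\lambda>0$.

(b) Some $\theta^i_*$ with $\|\theta^i_*\|\le G_b$ satisfies $\mathbb E\|y^i-\Phi(s^i)\theta^i_*\|^2\le\varsigma^2$. Also $\mathbb E_{\mu^i}[\Phi^\top\Phi]\succeq\gamma I$ with $\gamma\in[0,1]$.

Part (b) only names two constants, since it always holds with $\varsigma=G_b$ and $\gamma=0$. The model behind (1), which we call the *base model*, has $y^i=\Phi(s^i)\theta^i_*$ and known density ratios. Thus $\varsigma=0$. Its analysis also takes $\operatorname{sym}(\mathbb E_{\mu^i}\Phi)\succeq\lambda_\Phi I$ with $\lambda_\Phi>0$, which allows $\gamma=\lambda_\Phi^2$ by Jensen's inequality.

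**Terminology and notation.** As in Zhang and Azizan (2026), $\sigma=2\max\{G_AG_x,G_b\}$ and $\kappa=\sigma/\lambda$. The mixture is $\mu^0=\frac1n\sum_j\mu^j$, with expectation $\mathbb E_0$. The density ratios $\rho^j=d\mu^j/d\mu^0$ are nonnegative and sum to $n$. We write $N=nt$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The projection onto the centered ball of radius $G$ is $\Pi_G$. The letters $C,c$ denote positive universal constants.

**Roadmap.** Sections 2–4 develop one ingredient each, and Section 5 assembles them. Section 6 treats optimality and weaker information. Proofs are in the appendix.

## 2 Warm-up: Independent learning under perturbations

Borrowed samples will make our updates biased and dependent on the past. We therefore start with a version of the classical analysis of the step size $1/(\lambda k)$ (Nemirovski et al., 2009) that tolerates arbitrary adapted perturbations.

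**Proposition 1.** *Let $\|x_*\|\le G_x$, $x_1=0$, and*
$$
x_{k+1}=\Pi_{G_x}\Big(x_k-\frac{h_k+e_k}{\lambda k}\Big),\qquad \Delta_k=x_k-x_* ,
$$
*where $h_k,e_k$ are square integrable and adapted to a filtration $(\mathcal F_k)$. If $\langle\mathbb E[h_k\mid\mathcal F_{k-1}],\Delta_k\rangle\ge\lambda\|\Delta_k\|^2$ for all $k$, then*
$$
\lambda K\|\Delta_{K+1}\|_{L^2}\le\Big(\sum_{k\le K}\mathbb E\|h_k\|^2\Big)^{1/2}+\Big\|\sum_{k\le K}\|e_k\|\Big\|_{L^2}.
$$

Taking $h_k=A(s^i_k)x_k-y^i_k$ and $e_k=0$ gives the independent learning baseline $\kappa^2/t$. Perturbations enter only through their total size, however unevenly they are spread over time.

## 3 Introducing personalization: Surrogate objectives

In the base model, an agent can identify its objective much faster than it can average that objective over its environment. It should therefore do the first task alone and collaborate on the second.

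Let $m=\lfloor t/5\rfloor\ge1$. Starting from $\theta_1=0$, agent $i$ runs
$$
\theta_{\tau+1}=\Pi_{G_b}\big(\theta_\tau-\Phi(s^i_\tau)^\top(\Phi(s^i_\tau)\theta_\tau-y^i_\tau)\big),\qquad \tau\le2m .
$$
It then forms the *surrogate objective* $\hat b^i(s)=\Phi(s)\hat\theta^i+\hat r^i$, where
$$
\hat\theta^i=\frac1m\sum_{\tau=m+1}^{2m}\theta_\tau,\qquad \hat r^i=\frac1m\sum_{\tau=2m+1}^{3m}\big(y^i_\tau-\Phi(s^i_\tau)\hat\theta^i\big). \tag{3}
$$

**Proposition 2.** *We have $\sup_s\|\hat b^i(s)\|\le3G_b$. The error $\zeta=\mathbb E_{\mu^i}\hat b^i(s)-\bar b^i$ satisfies*
$$
\mathbb E\|\zeta\|^2\le\frac{6\varsigma^2}m+\frac{2G_b^2(1-\gamma)^m}{m^2}.
$$

The surrogate can label any agent's states. Agent $i$ never uses the other agents' labels, so $\delta_{\rm obj}$ plays no role.

## 4 Introducing adaptivity: Record clipping

States drawn from $\mu^0$ must be reweighted by $\rho^i$. Truncating the weights at a level $M$ trades bias for variance.

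**Definition 1 (Overlap risk).** For a bounded function $w\ge0$, let
$$
B_w(M)=\mathbb E_0(w-M)_+,\qquad V_w(M)=\mathbb E_0\min\{w,M\}^2,
$$
$$
R(w)=\inf_{M\ge0}\Big\{B_w(M)^2+\frac{V_w(M)}N\Big\}.
$$
The overlap risk of agent $i$ is $R^i_t=R(\rho^i)$.

The best level depends on the unknown distribution $\mu^0$, even when $\rho^i$ is known. We avoid choosing a level by clipping each weight at the largest weight seen before it.

**Proposition 3.** *Let $z_1,\dots,z_K\ge0$ and $w_k=\min\{z_k,\max_{l<k}z_l\}$, with $w_1=0$. For every $M\ge0$,*
$$
\sum_k|w_k-\min\{z_k,M\}|\le\Big(\sum_k\min\{z_k,M\}^2\Big)^{1/2}+\Big(\sum_{k\ne l}(z_k-M)_+(z_l-M)_+\Big)^{1/2}.
$$

The last sum has no diagonal terms. For independent weights, its mean therefore involves only the first moment of the tail. This lets one rule compete with all truncation levels at once.

## 5 Introducing collaboration: Shared states

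The server holds a function $\hat\rho^i:\mathcal S\to[0,n]$ for each agent. It may be fixed in advance or computed from the first $3m$ samples of all agents. Its error is $\varepsilon=\mathbb E_0|\hat\rho^i-\rho^i|$, which is zero in the base model.

**Algorithm (OvPCL).**

1. Each agent $j$ computes (3). It uploads $\hat\theta^j$, $\hat r^j$, and a buffer containing the states $s^j_{3m+1},\dots,s^j_{5m}$.
2. For $k=1,\dots,K=nm$, the server draws $J_k$ uniformly and independently from $[n]$. It takes the next unused state $s_k$ from buffer $J_k$. If that buffer is empty, step $k$ is *idle*.
3. For each agent $i$, the server sets $z_k=\hat\rho^i(s_k)$, with $z_k=0$ on idle steps. It forms $w_k$ as in Proposition 3 and runs, from $x_1=0$,
$$
x_{k+1}=\Pi_{G_x}\Big(x_k-\frac{w_k}{\lambda k}\big(A(s_k)x_k-\hat b^i(s_k)\big)\Big). \tag{4}
$$
   Idle steps leave the iterate unchanged. The server returns $\hat x^i=x_{K+1}$.

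**Theorem 1.** *Under Assumption 1, for all $n\ge1$ and $t\ge5$, OvPCL satisfies*
$$
\mathbb E\|\hat x^i-x^i_*\|^2\le C\kappa^2\Big(R^i_t+\mathbb E\varepsilon^2+\frac{e^{-\gamma t/15}}{t^2}\Big)+\frac{C\varsigma^2}{\lambda^2t}.
$$

We call $t^{-2}e^{-\gamma t/15}$ the *transient*. For comparison, the proof of (1) carries an initialization term of order $t^{-1}$, or $t^{-2}$ with averaging.

**Corollary 1.** *In the base model, suppose $t\ge5$ and $t\ge\min\{n,15\gamma^{-1}\ln n\}$. Then $\mathbb E\|\hat x^i-x^i_*\|^2\le C\kappa^2R^i_t$. For every $t$, the overlap risk satisfies the following bounds.*

*(a) For every nonempty coalition $\mathcal I\subseteq[n]$, with $\delta_{\mathcal I}=\big\|\mu^i-\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\mu^j\big\|_{\rm TV}$,*
$$
R^i_t\le\frac1{|\mathcal I|\,t}+\min\Big\{\delta_{\mathcal I}^2,\frac{\delta_{\mathcal I}}t\Big\}.
$$

*(b) With $\Lambda=\mathbb E_0\max_j\rho^j$, we have $\frac1n\sum_iR^i_t\le\Lambda/(nt)$. On a finite state space, $\Lambda\le|\mathcal S|$.*

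The coalition $\{i\}$ recovers the rate of independent learning. The coalition $[n]$ gives (2). It also improves the agent-specific bound of Zhang and Azizan (2026), whose heterogeneity score is at least $\|\mu^i-\mu^0\|_{\rm TV}$.

The improvement can be of order $n$. Let half of the environments be Bernoulli$(1/4)$ and half Bernoulli$(3/4)$, with arbitrary objectives. Every agent is at distance $1/4$ from the mixture, so both earlier bounds give only $\widetilde O(1/t)$. Corollary 1 gives $R^i_t\le2/(nt)$ for every agent.

## 6 Discussion

### 6.1 Minimax optimality

Fix any distributions $\mu^1,\dots,\mu^n$ on $\mathcal S$ and an agent $i$. The ratios can determine the environments completely on a small state space, so we append one coordinate whose conditional law is unknown.

Fix $\lambda,G_x,\sigma>0$ with $\lambda G_x\le\sigma/2$, together with $\varepsilon\ge0$, $\varsigma\in[0,\sigma/2]$ and $\gamma\in[0,1/2]$. Let $\mathcal P$ be the class of systems on $\mathcal S\times\{-1,0,1\}$ such that:

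- the environments have $\mathcal S$-marginals $\mu^1,\dots,\mu^n$;
- agent $i$ satisfies Assumption 1 with these constants and $G_b=G_AG_x=\sigma/2$;
- each function $\rho^j(s)$ is within $\varepsilon$ of agent $j$'s true density ratio, in $L^1$ of the mixture.

**Theorem 2.** *Let an estimator $\hat x$ see all samples, the features, the marginals and the constants above. For every $t\ge1$,*
$$
\begin{aligned}
\sup_{\mathcal P}\mathbb E\|\hat x-x^i_*\|^2\ge{}& c\min\Big\{G_x^2,\ \kappa^2\big(R^i_t+\min\{\varepsilon^2,t^{-1}\}\big)+\frac{\varsigma^2}{\lambda^2t}\Big\}\\
&+c\,4^{-\gamma t}\min\Big\{G_x^2,\frac{\kappa^2}{t^2}\Big\}.
\end{aligned}
$$
*The bound $c\min\{G_x^2,\kappa^2R^i_t\}$ already holds in the base model with $d=1$, $\delta_{\rm obj}=0$ and $\nu=1$.*

When $\varepsilon^2\le1/t$, Theorem 1 and Lemma 1(b) match the first term up to the transient. Otherwise independent learning matches it. Both methods always stay within $2G_x$ of the solution. Once $t\ge\kappa/G_x$, the second term matches the transient up to the constant in the exponent.

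The inequality in (2) is also sharp. For $n\ge2$, let $\mu^j$ put mass $1-\delta$ on a common state and mass $\delta$ on a private state. Then $B_{\rho^i}(M)\ge\delta/2$ for $M\le n/2$, and $V_{\rho^i}(M)/N\ge\delta/(4t)$ for $M\ge n/2$. Also $R^i_t\ge1/(2N)$ by Lemma 1(c). Taking $G_x=\kappa/2$, the minimax error of the base model over $\delta_{\rm env}\le\delta$ is therefore, after the burn-in,
$$
\Theta\Big(\kappa^2\Big(\frac1{nt}+\min\Big\{\delta^2,\frac\delta t\Big\}\Big)\Big). \tag{5}
$$

### 6.2 Unknown density ratios

**No information.** The choice $\hat\rho^i\equiv1$ has $\varepsilon\le2\delta_{\rm env}$. For $\varsigma=0$, Theorem 1 then gives $O(\kappa^2((nt)^{-1}+\delta_{\rm env}^2))$ after the burn-in, still for arbitrary objectives.

Conversely, apply the first two pairs in Appendix D with identical marginals and $\varepsilon=\delta$. Both pairs have $\delta_{\rm env}\le\delta$. Together with the independent learning baseline, this shows that the minimax error without ratios is
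$$
\Theta\big(\kappa^2((nt)^{-1}+\min\{\delta^2,t^{-1}\})\big).
$$
Zhang and Azizan (2026) proved a lower bound for estimating the ratios. Comparing the last display with (5) shows that some information about them is necessary for the learning problem itself.

**Unnormalized densities.** Suppose the server knows functions $q^j\ge0$ with $d\mu^j=q^j\,d\mu/Z^j$, where the measure $\mu$ and the constants $Z^j$ are unknown. This is the biased sampling model of Vardi (1985).

Each agent also uploads its first $m$ states. For $j\ne i$, let $\mathcal T_j$ be the $2m$ such states of agents $i$ and $j$. Following Bennett (1976) and Meng and Wong (1996), let $\hat Z^j>0$ solve
$$
\sum_{s\in\mathcal T_j}\frac{q^j(s)}{q^j(s)+\hat Z^jq^i(s)}=m. \tag{6}
$$
Set $\hat Z^j=1$ if $j=i$ or if (6) has no unique positive root. Define $\hat\rho^i=nq^i/\sum_j(q^j/\hat Z^j)$, with $0/0=0$.

**Theorem 3.** *Let Assumption 1 hold, $t\ge5$, and $\delta=\max_j\|\mu^i-\mu^j\|_{\rm TV}<1$. OvPCL with these weights satisfies*
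$$
\mathbb E\|\hat x^i-x^i_*\|^2\le C\kappa^2\Big(\frac1{nt}+\frac{\delta}{(1-\delta)^2t}+\frac{e^{-\gamma t/15}}{t^2}+ne^{-(1-\delta)^2t/320}\Big)+\frac{C\varsigma^2}{\lambda^2t}.
$$

For $\varsigma=0$ and $\delta$ bounded away from one, this improves (1) while using less information, up to exponentially small terms. Micaletto (2026) gives a detailed finite-sample theory of the estimator (6). We prove the elementary bound we need in Appendix E.

### 6.3 Extensions and requirements

**Nonlinear systems and personalized features.** Replace $A(s)x$ by any map $F^i(x;s)$ that the server can evaluate, and let $\bar F^i(x)=\mathbb E_{\mu^i}F^i(x;s)$. Suppose that, for $\|x\|\le G_x$,
$$
\|F^i(x;s)\|\le\sigma/2,\qquad\langle\bar F^i(x)-\bar b^i,x-x^i_*\rangle\ge\lambda\|x-x^i_*\|^2 .
$$
Theorems 1 and 3 then hold with the same proofs, after replacing $\bar A^i\Delta_k$ by $\bar F^i(x_k)-\bar b^i$.

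**Work at the server.** Both AffPCL and OvPCL upload states. Our server also evaluates the shared features and performs $O(n^2t)$ matrix–vector products, whereas the AffPCL server reweights $O(n^2t)$ vectors. If the server lacks the feature maps, agents can upload their values.

**Projection radii.** Both methods use $\lambda$ and $t$. Ours also uses $G_x$ and $G_b$, but these can be learned in the base model. Spend half of the samples on plug-in solutions $\tilde x$ and $\tilde\theta$ of $\bar A^ix=\bar b^i$ and $(\mathbb E_{\mu^i}\Phi)\theta=\bar b^i$, taking zero if an empirical matrix is singular. Use the radii $\min\{t,2\|\tilde x\|\}$ and $\min\{t,2\|\tilde\theta\|\}$ on the other half.

By Hoeffding's inequality and continuity of inversion, these radii lie in $[\|x^i_*\|,3G_x]$ and $[\|\theta^i_*\|,3G_b]$ except with probability exponentially small in $t$. On that exception the error is at most $t+G_x$. The added risk is thus exponentially small, with constants that depend on agent $i$'s system but not on $n$.

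## 7 Conclusion and future directions

In the PCL model with shared features, overlap between environments determines the value of collaboration. Different objectives cost nothing beyond the time needed to identify them. We leave open (i) Markovian sampling, (ii) protocols that keep states private, (iii) adaptation to an unknown ratio error, and (iv) the optimal rate for each configuration when normalizing constants are unknown.

# Appendix

Appendix A collects the general tools. Appendices B and C analyze the two stages of OvPCL. Appendices D and E prove Theorems 2 and 3.

## A Preliminary lemmas

**Lemma 1 (Overlap).** *Let $w,w'\ge0$ be bounded.*

*(a) There is a level $M_w\ge0$ with $M_w=NB_w(M_w)$. It attains $R(w)$, and $\mathbb E_0[w\min\{w,M_w\}]=NR(w)$.*

*(b) $\sqrt{R(w')}\le\sqrt{R(w)}+2\,\mathbb E_0|w-w'|$.*

*(c) $R^i_t\ge1/(N+1)$.*

*Proof.* (a) The map $M\mapsto M-NB_w(M)$ is continuous, is nonpositive at zero, and tends to infinity. So it has a root $M_w$. Let $u=\min\{w,M_w\}$, and let $B$, $V$ and $r=B^2+V/N$ be the values at this root. Then
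$$
\mathbb E_0[wu]=V+M_wB=Nr .
$$
Let primes denote the values at another level $M'$. Since $w=u'+(w-M')_+$ and $u\le NB$, two applications of Cauchy–Schwarz give
$$
Nr\le\sqrt{V'V}+NB'B\le N\sqrt{r'r}.
$$
Hence $r\le r'$.

(b) Let $\epsilon=\mathbb E_0|w-w'|$. The map $z\mapsto\min\{z,M_w\}^2$ is $2M_w$-Lipschitz on $[0,\infty)$. Thus $B_{w'}(M_w)\le B+\epsilon$ and $V_{w'}(M_w)\le V+2NB\epsilon$. Since $B\le\sqrt{R(w)}$,
$$
R(w')\le R(w)+4B\epsilon+\epsilon^2\le(\sqrt{R(w)}+2\epsilon)^2 .
$$

(c) For $w=\rho^i$, we have $1=B+\mathbb E_0u\le B+\sqrt V\le\sqrt{(N+1)r}$. ∎

### A.1 Proof of Proposition 1

Define
$$
v_k=\lambda k\Delta_{k+1},\quad \xi_k=\lambda\Delta_k-h_k,\quad P_k=\sum_{l\le k}\|e_l\|,\quad U_k=(\|v_k\|-P_k)_+ .
$$
Then $U_0=0$. Projection is nonexpansive, so $\|v_k\|\le\|v_{k-1}+\xi_k\|+\|e_k\|$. Therefore $U_k^2\le\psi(v_{k-1}+\xi_k)$, where $\psi(v)=(\|v\|-P_{k-1})_+^2$.

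The function $\psi$ is the squared distance to a centered ball. Its gradient is $2$-Lipschitz and equals $v$ times a scalar in $[0,2]$. Since $v_{k-1}=\lambda(k-1)\Delta_k$,
$$
U_k^2\le U_{k-1}^2+a_k\langle\Delta_k,\xi_k\rangle+\|\xi_k\|^2,
$$
where $a_k\ge0$ is bounded and $\mathcal F_{k-1}$-measurable. By hypothesis, the middle term has nonpositive mean. The hypothesis also gives
$$
\mathbb E\|\xi_k\|^2=\lambda^2\mathbb E\|\Delta_k\|^2-2\lambda\mathbb E\langle\Delta_k,h_k\rangle+\mathbb E\|h_k\|^2\le\mathbb E\|h_k\|^2 .
$$
Hence $\mathbb EU_K^2\le\sum_k\mathbb E\|h_k\|^2$. Apply Minkowski's inequality to $\|v_K\|\le U_K+P_K$. ∎

### A.2 Proof of Proposition 3

Let $\phi$ be nondecreasing with $\phi(0)=0$. With empty maxima equal to zero,
$$
\phi(z_k)-\phi(w_k)=\max_{l\le k}\phi(z_l)-\max_{l<k}\phi(z_l).
$$
Summing gives
$$
\sum_k\big(\phi(z_k)-\phi(w_k)\big)=\max_k\phi(z_k). \tag{7}
$$
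Now write
$$
w_k-\min\{z_k,M\}=(w_k-M)_+-\big(\min\{z_k,M\}-\min\{w_k,M\}\big).
$$
Both parts are nonnegative. By (7), the second parts sum to $\max_k\min\{z_k,M\}$, which is at most the first term of the claimed bound.

For the first parts, let $p_k=(z_k-M)_+$, $S=\sum_kp_k$ and $p_*=\max_kp_k$. By (7), they sum to $S-p_*$. Finally,
$$
(S-p_*)^2\le S^2-Sp_*\le S^2-\sum_kp_k^2=\sum_{k\ne l}p_kp_l . \qquad∎
$$

## B Analysis of surrogate objectives

We prove Proposition 2. Projection gives $\|\hat\theta^i\|\le G_b$. Hence $\|\hat r^i\|\le2G_b$ and $\|\hat b^i(s)\|\le3G_b$.

Write $\Phi_\tau=\Phi(s^i_\tau)$, $D_\tau=\theta_\tau-\theta^i_*$ and $\eta_\tau=y^i_\tau-\Phi_\tau\theta^i_*$. Since $\|\Phi_\tau\|\le1$,
$$
\begin{aligned}
\|D_{\tau+1}\|^2&\le\|D_\tau\|^2-2\langle\Phi_\tau D_\tau,\Phi_\tau D_\tau-\eta_\tau\rangle+\|\Phi_\tau D_\tau-\eta_\tau\|^2\\
&=\|D_\tau\|^2-\|\Phi_\tau D_\tau\|^2+\|\eta_\tau\|^2 .
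\end{aligned}
$$
This is the energy inequality of Hassibi et al. (1996). Independence gives $\mathbb E\|\Phi_\tau D_\tau\|^2\ge\gamma\,\mathbb E\|D_\tau\|^2$, so
$$
\mathbb E\|D_{m+1}\|^2\le(1-\gamma)^mG_b^2+m\varsigma^2 .
$$
Sum the energy inequality over $m<\tau\le2m$ and use Jensen's inequality. For a fresh sample $(s,y)$ of agent $i$,
$$
\mathbb E\|\Phi(s)(\hat\theta^i-\theta^i_*)\|^2\le\frac1m\sum_{\tau=m+1}^{2m}\mathbb E\|\Phi_\tau D_\tau\|^2\le\frac{(1-\gamma)^mG_b^2}m+2\varsigma^2 .
$$
Given $\hat\theta^i$, the vector $\zeta=\hat r^i-\mathbb E[y-\Phi(s)\hat\theta^i\mid\hat\theta^i]$ is a centered average of $m$ independent terms. Therefore
$$
\mathbb E\|\zeta\|^2\le\frac1m\mathbb E\|y-\Phi(s)\hat\theta^i\|^2\le\frac2m\Big(3\varsigma^2+\frac{(1-\gamma)^mG_b^2}m\Big). \qquad∎
$$

## C Analysis of collaborative learning

### C.1 Proof of Theorem 1

Condition on the first $3m$ samples of all agents, so that $\hat b^i,\zeta,\hat\rho^i$ and $\varepsilon$ are fixed. Expectations up to (11) are conditional.

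**The sample stream.** For the analysis, extend each buffer to an infinite i.i.d. sequence. On idle steps, let $s_k$ be the next element of the extension. This does not affect (4), since $w_k=0$ on those steps.

Given $(J_k)_{k\le K}$, the states $s_k$ are distinct entries of an independent array and have laws $\mu^{J_k}$. So the pairs $(J_k,s_k)$ are i.i.d. with $s_k\sim\mu^0$. Let $(\mathcal F_k)$ be their filtration, and let $\chi_k$ indicate that step $k$ is idle.

Let $M=M_{\hat\rho^i}$ be the level from Lemma 1(a), with corresponding values $B$ and $V$. Put $u=\min\{\hat\rho^i,M\}$ and $u_k=u(s_k)$.

**Descent and variance.** Let $f(x;s)=A(s)x-\hat b^i(s)$. By Proposition 2, $\|f(x;s)\|\le2\sigma$ for $\|x\|\le G_x$. With $\Delta_k=x_k-x^i_*$, we have $\mathbb E_0[\rho^if(x_k;\cdot)]=\bar A^i\Delta_k-\zeta$. Define
$$
\beta_k=\mathbb E_0[uf(x_k;\cdot)]-\bar A^i\Delta_k=\mathbb E_0[(u-\rho^i)f(x_k;\cdot)]-\zeta .
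$$
Then (4) has the form in Proposition 1, with
$$
h_k=u_kf(x_k;s_k)-\beta_k,\qquad e_k=(w_k-u_k)f(x_k;s_k)+\beta_k .
$$
The conditional mean of $h_k$ is $\bar A^i\Delta_k=\bar A^ix_k-\bar b^i$. It satisfies the descent condition and has norm at most $\sigma$. The conditional variance of $h_k$ is at most $4\sigma^2V$. Also $\mathbb E_0|u-\rho^i|\le B+\varepsilon$. Hence
$$
\mathbb E\|h_k\|^2\le\sigma^2+4\sigma^2V,\qquad\|\beta_k\|\le2\sigma(B+\varepsilon)+\|\zeta\|. \tag{8}
$$

**Clipping.** We have $z_k\le\hat\rho^i(s_k)$, and the states are independent. Proposition 3 gives
$$
\Big\|\sum_k|w_k-\min\{z_k,M\}|\Big\|_{L^2}\le\sqrt{KV}+KB. \tag{9}
$$

**Idle steps.** The remaining difference is $u_k-\min\{z_k,M\}=\chi_ku_k$. Let $\bar u^j=\mathbb E_{\mu^j}u$ and $L_j=\#\{k:J_k=j\}$. Then
$$
\sum_k\chi_ku_k=\sum_k\chi_k(u_k-\bar u^{J_k})+\sum_j\bar u^j(L_j-2m)_+ .
$$
Given $(J_k)$, the first sum has independent centered terms. Its $L^2$ norm is therefore at most $\sqrt{KV}$.

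For the second sum, $L_j$ is binomial with parameters $nm$ and $1/n$, so $\mathbb E2^{L_j}=(1+1/n)^{nm}\le e^m$. Every integer $\ell$ satisfies $\ell_+^2\le2^{\ell+1}$. Thus
$$
\mathbb E(L_j-2m)_+^2\le2(e/4)^m\le2e^{-m/3}.
$$
Since $\sum_j\bar u^j=n\mathbb E_0u\le n(1+\varepsilon)$, Minkowski's inequality gives
$$
\Big\|\sum_k\chi_ku_k\Big\|_{L^2}\le\sqrt{KV}+\sqrt2\,n(1+\varepsilon)e^{-m/6}. \tag{10}
$$

**Combining the bounds.** Insert (8)–(10) into Proposition 1 and divide by $K=nm$:
$$
\lambda\|\Delta_{K+1}\|_{L^2}\le\sigma\Big(\frac1{\sqrt K}+6\sqrt{\frac VK}+4B+2\varepsilon+\frac{3(1+\varepsilon)e^{-m/6}}m\Big)+\|\zeta\|.
$$
We have $t\le9m$, so $N\le9K$. By Lemma 1(c), $1/K\le18R^i_t$. By Lemma 1(a) and (b), both $B$ and $\sqrt{V/N}$ are at most $\sqrt{R^i_t}+2\varepsilon$. Therefore
$$
\mathbb E\|\Delta_{K+1}\|^2\le C\kappa^2\Big(R^i_t+\varepsilon^2+\frac{e^{-m/3}}{m^2}\Big)+\frac{2\|\zeta\|^2}{\lambda^2}. \tag{11}
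$$
Remove the conditioning and apply Proposition 2. Both $e^{-m/3}$ and $(1-\gamma)^m$ are at most $e^{-\gamma m/3}\le e^{1/3}e^{-\gamma t/15}$, which proves the theorem. ∎

### C.2 Proof of Corollary 1

Under the condition on $t$, the transient is at most $1/N\le2R^i_t$. This gives the first claim. Below, $B$ and $V$ refer to $w=\rho^i$.

(a) Take $M=n/|\mathcal I|$. The measure $M\mu^0$ dominates the coalition's mixture, so $B(M)\le\delta_{\mathcal I}$. Also $V(M)\le M\,\mathbb E_0\rho^i=M$. Thus $R^i_t\le\delta_{\mathcal I}^2+1/(|\mathcal I|t)$.

At level $n$, we have $B(n)=0$ and
$$
V(n)=\mathbb E_0(\rho^i)^2\le\mathbb E_0[M\rho^i+n(\rho^i-M)_+]\le M+n\delta_{\mathcal I}.
$$
Thus $R^i_t\le1/(|\mathcal I|t)+\delta_{\mathcal I}/t$.

(b) Use level $n$ and $\frac1n\sum_i(\rho^i)^2\le\max_j\rho^j$. On a finite space, $\Lambda=\sum_s\max_j\mu^j(s)\le|\mathcal S|$. ∎

Our comparison with (1) uses $\nu\ge1$. By definition, $\nu=\max_i\|\bar D^i(\bar A^i)^{-1}\|$ with $\bar D^i=\mathbb E_{\mu^i}(A^\top A)^{1/2}$. In nuclear norm,
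$$
\|\bar A^i\|_*\le\mathbb E_{\mu^i}\|A\|_*=\|\bar D^i\|_*\le\nu\|\bar A^i\|_*,
$$
which proves that inequality.

## D Proof of Theorem 2

We use Le Cam's two-point method. Suppose two systems have solutions $x_0,x_1$ at distance $g$, and data laws at total variation distance at most $1-\alpha$. Integrate $(\hat x-x_0)^2+(\hat x-x_1)^2\ge g^2/2$ against the minimum of the two laws. One of the two risks is then at least $\alpha g^2/4$.

In each pair below, agent $i$'s solutions lie in $[0,2g]$. Multiplying all labels and objective weights by $\min\{1,G_x/(2g)\}$ enforces $|x^i_*|\le G_x$ and preserves the other constraints. Each pair thus gives the lower bound
$$
\tfrac\alpha4\min\{g^2,G_x^2/4\}. \tag{12}
$$
Pairs with $g=0$ are not needed. Throughout, $d=1$, the state is $(s,o)$, $A\equiv\lambda$, $\Phi(s,o)=o$ and $G=\sigma/2$. In particular, $\nu=1$.

**A common construction.** Let $o\in\{-1,1\}$ and $y^j=Go$ for all agents. Then $\delta_{\rm obj}=0$, there is no misspecification, and $\Phi^2=1$. Choose functions $a^j:\mathcal S\to[0,1/2]$ with
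$$
t\sum_j\mathbb E_{\mu^j}(a^j)^2\le\tfrac14,
$$
and put $\beta=\mathbb E_{\mu^i}a^i$. For agent $j$, let $\mathbb E[o\mid s]$ equal $\beta$ in the first system and $\beta+a^j(s)$ in the second.

The $\chi^2$ divergence of a sign with mean $\beta+a$ from one with mean $\beta$ is $a^2/(1-\beta^2)\le4a^2/3$. The KL divergence between the data laws is therefore at most $1/3$. Pinsker's inequality allows $\alpha=1/2$. The solutions are $g$ and $2g$, with $g=\kappa\beta/2$.

**Pair 1: overlap.** Let $R=R^i_t$ and $u=\min\{\rho^i,M_{\rho^i}\}$. Take $a^j=u/(2N\sqrt R)$ for every $j$. Lemma 1(a) gives
$$
u\le N\sqrt R,\qquad\mathbb E_0u^2\le NR,\qquad\mathbb E_{\mu^i}u=NR .
$$
So the conditions on $a^j$ hold, and $g=\kappa\sqrt R/4$. In each system all agents share the conditional law of $o$, so the ratios are exactly $\rho^j$ and total variation distances are unchanged. Every agent has $\mathbb E\Phi\ge\beta>0$. This pair lies in the base model.

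**Pair 2: ratio error.** Take $a^i\equiv a=\frac12\min\{\varepsilon,t^{-1/2}\}$ and $a^j=0$ for $j\ne i$. Then $g=\kappa a/2$. The first system has exact ratios. The second adds to agent $i$'s environment a signed measure $Q$ with total absolute mass $a$. The $L^1$ error of $\rho^j$ is then
$$
\int\big|\rho^j/n-\mathbf 1\{j=i\}\big|\,d|Q|\le a\le\varepsilon .
$$

**Pair 3: misspecification.** Let $o\equiv1$, and let all other agents have zero labels. Let $y^i$ be $\varsigma$ times an independent sign with mean $0$ or $1/(2\sqrt t)$. Assumption 1(b) holds with $\theta^i_*=\mathbb Ey^i$. The KL divergence is at most $1/4$, so we may take $\alpha=1/2$. The gap is $g=\varsigma/(2\lambda\sqrt t)$.

**Pair 4: transient.** Let $o$ be Bernoulli$(p)$ independently of $s$, where $p=\max\{\gamma,1/(2t)\}\le1/2$. Let $y^i=0$ in one system and $y^i=Go$ in the other. All other labels are zero. The data agree whenever agent $i$ never sees $o=1$. We may therefore take
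$$
\alpha=(1-p)^t\ge4^{-pt}\ge\tfrac12\,4^{-\gamma t},\qquad g=\kappa p/2\ge\kappa/(4t).
$$

Apply (12) to the four pairs. The largest of the resulting bounds is at least their average, which proves the theorem. ∎

## E Proof of Theorem 3

Let $c_j=Z^j/(Z^i\hat Z^j)$, so that $c_i=1$. Fix $j\ne i$ and put $\pi=\rho^j/(\rho^i+\rho^j)$. Equation (6) says that $\sum_{\mathcal T_j}\pi_a=m$ at $a=c_j$, where
$$
\pi_a=\frac{a\pi}{1+(a-1)\pi},\qquad\pi_a-\pi=\frac{(a-1)\pi(1-\pi)}{1+(a-1)\pi}. \tag{13}
$$
Define $T_j=\sum_{\mathcal T_j}\pi-m$ and $W_j=\sum_{\mathcal T_j}\pi(1-\pi)$. We have $\int\pi\,d(\mu^i+\mu^j)=1$ and
$$
\int(\pi-\tfrac12)^2\,d(\mu^i+\mu^j)\le\tfrac12\int|\pi-\tfrac12|\,d(\mu^i+\mu^j)\le\tfrac\delta2 .
$$
Consequently $\mathbb ET_j=0$, $\mathbb ET_j^2\le m\delta/2$ and $\mathbb EW_j\ge m(1-\delta)/2$.

Let $\mathcal G$ be the event that $|T_j|\le m(1-\delta)/8$ and $W_j\ge m(1-\delta)/4$ for all $j\ne i$. Hoeffding's inequality and a union bound give
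$$
\mathbb P(\mathcal G^c)\le3ne^{-m(1-\delta)^2/64}.
$$

On $\mathcal G$, the map $a\mapsto\sum_{\mathcal T_j}\pi_a-m$ is continuous and strictly increasing. By (13), it is at most $T_j-W_j/2\le0$ at $a=1/2$, and at least $T_j+W_j/2\ge0$ at $a=2$. So the root is unique and $c_j\in[1/2,2]$.

At the root, the denominator in (13) is at most $2$. Hence $|c_j-1|\le2|T_j|/W_j$, and
$$
\mathbb E[(c_j-1)^2\mathbf 1_{\mathcal G}]\le\frac{32\delta}{m(1-\delta)^2}.
$$

We have $\hat\rho^i=\rho^i/D$ almost everywhere, where $D=\frac1n\sum_jc_j\rho^j$. On $\mathcal G$, $D\ge1/2$, so
$$
\varepsilon=\mathbb E_{\mu^i}|D^{-1}-1|\le2\sum_j\frac{\mathbb E_{\mu^i}\rho^j}n\,|c_j-1| .
$$
The coefficients $\mathbb E_{\mu^i}\rho^j/n$ are deterministic and sum to one. Jensen's inequality gives
$$
\mathbb E[\varepsilon^2\mathbf 1_{\mathcal G}]\le\frac{128\delta}{m(1-\delta)^2}.
$$

The event $\mathcal G$ depends only on the first $m$ samples of each agent, so (11) applies on it. On $\mathcal G^c$, use the deterministic bound $\lambda\|\hat x^i-x^i_*\|\le\|\bar A^i\hat x^i-\bar b^i\|\le\sigma$. Corollary 1(a) gives $R^i_t\le1/(nt)+\delta/t$. Combining these bounds with Proposition 2 and $m\ge\max\{t/9,\,t/5-1\}$ proves the theorem. ∎
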